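# Randomized and Quantum Debugging of Horn Derivations: The Optimal Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of locating an incorrect clause in a given derivation from a propositional Horn sentence, by asking whether intermediate conclusions are true. Let $D$, $R$ and $Q$ be the optimal numbers of deterministic, bounded-error randomized and bounded-error quantum queries. We prove that for every derivation-DAG,

$$D=O(R^2\log (R+1))\qquad\text{and}\qquad D=O(Q^3\log (Q+1)),$$

with constants independent of the size and in-degree of the DAG. Both exponents are optimal. Since $D+1$ is the reversible pebbling price, every lower bound on that price gives randomized and quantum query lower bounds for the same graph. The restriction to one derivation is essential: there are acyclic Horn sentences with $n$ variables, clauses of bounded size and many derivations, for which $O(\log n\log\log n)$ randomized queries find a violated clause and $\Omega(n^{1/3})$ deterministic queries are needed.

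## 1 Introduction

When a theory derives a false conclusion, some clause used in the derivation must be wrong. How many questions does it take to find one? For derivation trees of bounded degree, Shapiro's divide-and-query method needs logarithmically many [21]. In her paper on learning Horn sentences with hints, Angluin [3] pointed out that this method does not carry over to DAGs, in which an intermediate conclusion may be used many times. She proposed dividing a DAG along small boundaries, and suggested that a derivation that resists division is inherently hard to understand.

One precise question behind this suggestion is whether a derivation that defeats every deterministic strategy is hard for other kinds of questioner as well. The deterministic problem is the game of Raz and McKenzie [19], and Chan [6] proved that its value is the reversible pebbling price of the DAG. Randomized lower bounds have been obtained for particular graphs. Huynh and Nordström [13] treated the pyramid on $n$ nodes, obtaining $\Omega(n^{1/4})$ where the deterministic cost is $\Theta(\sqrt n)$. Göös and Pitassi [12] constructed graphs on which both costs are $\Theta(\sqrt n)$. They noted that pebbling and decision tree bounds do not appear to translate directly into randomized ones.

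The general theorems of query complexity do not settle the matter. The polynomial relations of Nisan [17] and Beals et al. [4] concern total functions. For the problem of finding a violated clause, randomness can save an exponential number of queries [15].

We determine the largest possible saving for a single derivation, up to logarithmic factors. If a derivation-DAG requires $k\ge2$ deterministic queries, then it requires

$$\Omega\big((k/\log k)^{1/2}\big)\ \text{randomized queries, and}\quad \Omega\big((k/\log k)^{1/3}\big)\ \text{quantum queries}$$

(Theorem 7). Neither exponent can be increased (Theorem 9). The same relations hold if the teacher explains each negative answer by naming a false antecedent (Theorem 10). If the debugger may move among many derivations, the saving can be exponential (Theorem 11).

The proof converts a randomized or quantum debugger into a deterministic one. We extract from the given debugger a rule for placing fractional weights on nodes, and then turn the weights into queries. Only queries are counted, and we make no claim that the conversion is computationally efficient.

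## 2 Preliminaries

### 2.1 Derivations

Let $\phi$ be a positive Horn sentence and $A$ a set of variables, the *assumptions*. A *derivation* of $(A\to z)$ from $\phi$ is a directed acyclic graph $G$ with unique sink $z$, whose nodes are variables outside $A$. Each node $v$ is assigned one clause of $\phi$ with consequent $v$. The antecedents of this clause that are not in $A$ are exactly the nodes with an edge into $v$, and we call them the *antecedents of $v$*. This is the derivation-DAG of [3] with the assumptions left out. Every DAG with one sink arises in this way.

Let $V$ be the set of nodes and $\Delta$ the maximum in-degree. We assume $|V|\ge2$. Fix a linear order $\prec$ on $V$ in which every node comes *before* its antecedents, so that $z$ is first.

A *descent* is a sequence $v_0,v_1,\ldots,v_l$ in which each $v_{j+1}$ is an antecedent of $v_j$. If $l\ge1$, we call it a *segment* from $v_0$ to $v_l$. When a segment is treated as a set, it means $\{v_1,\ldots,v_l\}$, without its starting node.

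A *weighting* is a function $\Lambda:V\to[0,\infty)$. We write $\Lambda(S)$ for the sum of its values on $S$.

### 2.2 Labellings and faults

A *labelling* marks each node true or false, with $z$ false. A *fault* is a false node all of whose antecedents are true. The last false node in the order $\prec$ is always a fault.

A *path labelling* is one whose false nodes are exactly the nodes of a descent from $z$, including $z$. Its only fault is the last node of the descent.

## 3 Formalization of the debugging problem

### 3.1 Three kinds of debugger

A debugger knows $G$, has access to an unknown labelling, and must output a fault. A query asks for the label of one node. Let $D(G)$ be the least worst-case number of queries of a deterministic debugger. Let $R(G)$ and $Q(G)$ be the corresponding numbers for randomized and quantum debuggers that succeed with probability at least $2/3$ on every labelling. Quantum queries have their usual meaning [4]. Thus $1\le Q(G)\le R(G)\le D(G)$.

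In the *black pebble game*, a pebble may be placed on a node whose antecedents all carry pebbles, and may be removed at any time. In the *reversible* game, removal is subject to the same condition as placement. The *price* of $G$ in either game is the least number of pebbles needed to go from the empty configuration to $\{z\}$. The reversible price is at least the black price, and by Chan's theorem it equals $D(G)+1$ (see [6], and also [7, 8]). In proof complexity, finding a fault is known as the falsified clause search problem for the pebbling formula of $G$.

### 3.2 The relation to requests for hints

In [3] the teacher holds a correct sentence $\phi_*$ and a *meaning structure* $M$. This is a family of sets of variables, closed under taking subsets and under adding consequences according to $\phi_*$. A clause is *meaningful* if its set of antecedents is in $M$. A request for a hint about a meaningful clause reveals, among other things, whether $\phi_*$ implies it. Requests about other clauses may be answered arbitrarily. We disregard requests about tautologies.

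**Lemma 1** *Let $G$ be a derivation of $(A\to z)$, and suppose this clause is meaningful and not implied by $\phi_*$. Consider the task of finding a meaningful clause of $G$ that is not implied by $\phi_*$. In the worst case over $\phi_*$, $M$ and the teacher, it takes exactly $D(G)$ requests for hints deterministically, and $R(G)$ with bounded-error randomization.*

Label $v$ true if $\phi_*\vdash(A\to v)$. One meaningful request determines one label. The union of $A$ and the true nodes is in $M$, so the clause of a fault is meaningful. If $\phi_*$ implied that clause, the fault would be labelled true.

Conversely, take any labelling, with $T$ its set of true nodes. Let $\phi_*$ consist of the clauses $(\top\to v)$ for $v\in T$, and let $M$ consist of the subsets of $A\cup T$. The teacher may answer $(B\to x)$ with *one step* if $x\in T$, and with *no* otherwise. Each answer depends on at most one label. The meaningful clauses of $G$ not implied by $\phi_*$ are exactly the clauses of the faults. Q.E.D.

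### 3.3 An example

The division scheme of [3, Appendix C] chooses a set $S$ closed under antecedents and asks about its *boundary*, the nodes of $S$ used outside $S$. It continues with the derivation of a false boundary node if there is one, and otherwise with the clauses outside $S$. The failure of this scheme is not by itself evidence of hardness.

Take nodes $o_1,\ldots,o_m$ without antecedents and a chain $p_1\to\cdots\to p_{2m}=z$. Add edges from $o_i$ to both $p_i$ and $p_{m+i}$. Binary search on the chain, followed by one more query, finds a fault. Hence $D(G)=O(\log m)$.

Now let the false nodes be $p_{m+1},\ldots,p_{2m}$, and fix $i\ge2$. A division that puts $p_i$ and $p_{m+i}$ on the same side retains the clauses of both. Neither is the fault, so some division must separate them, and then $o_i$ is on the boundary. The scheme therefore makes at least $m-1$ queries. For this reason we take $D(G)$ as the measure of how well a derivation can be divided.

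## 4 The deterministic simulation

### 4.1 The exposure of a random descent

A *$j$-route* from $u$ is a sequence of segments $(P_1,\ldots,P_j)$ such that $P_1$ starts at $u$ and each later segment starts where the previous one ends. As sets, the segments are disjoint.

Let $\mu$ be a probability distribution on the $j$-routes from $u$. For $0\le i\le j-2$ define

$$e_i(\mu)=\sum_{H}\ \max_{x\in V}\ \Pr_\mu\big[(P_1,\ldots,P_i)=H\ \text{ and }\ x\in P_{i+2}\cup\cdots\cup P_j\big],$$

where $H$ ranges over the $i$-routes from $u$. This is the best probability with which someone who has seen $i$ segments can name a node of the route beyond the next segment. Each $e_i$ is a sum of maxima of linear functions of $\mu$, so it is continuous and convex.

The *exposure* of $\mu$ is $e(\mu)=\sum_{i=0}^{j-2}e_i(\mu)$. For a weighting $\Lambda$ define

$$\Phi_j(u,\Lambda)=\min_\mu\Big(e(\mu)+\mathbb E_\mu\,\Lambda(P_1\cup\cdots\cup P_j)\Big).$$

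The value is $+\infty$ if there is no $j$-route from $u$. The empty route gives $\Phi_0(u,\Lambda)=0$.

We first show that if a good debugger exists, every distribution on long enough routes from $z$ has substantial exposure. For quantum debuggers we use the hybrid argument of Bennett, Bernstein, Brassard and Vazirani [5], in the following form.

Run a $t$-query algorithm, answering its $i$th query from a labelling $\alpha_i$. Let $q_i(S)$ be the probability that measuring the query register just before this query would give a node of $S$. Suppose $\alpha_i$ agrees with a labelling $\alpha$ outside $S_i$. Then the distance between the final state of this run and the final state of the ordinary run on $\alpha$ is at most

$$2\sum_{i=1}^t\sqrt{q_i(S_i)}.\tag{1}$$

To see this, replace $\alpha_i$ by $\alpha$ for $i=t,t-1,\ldots,1$ in turn. The replacement at step $i$ affects only a component of norm $\sqrt{q_i(S_i)}$, and all later operations are unitary.

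**Lemma 2** *Suppose a debugger makes $t$ queries and succeeds with probability at least $2/3$ on every path labelling. If it is randomized, then $\Phi_{t+2}(z,0)\ge2/3$. If it is quantum, then $\Phi_{t+2}(z,0)\ge1/(6(t+1))$.*

Let $r=t+2$. We may assume that $r$-routes from $z$ exist. Draw one from an arbitrary distribution $\mu$. Let $\alpha_i$ be the labelling with false set $\{z\}\cup P_1\cup\cdots\cup P_i$, and let $\alpha=\alpha_r$. Put $S_i=P_{i+1}\cup\cdots\cup P_r$. Then $\alpha_i$ agrees with $\alpha$ outside $S_i$, and the fault of $\alpha$ lies in $S_{t+1}$.

Consider the *truncated run*, in which the $i$th query is answered from $\alpha_i$. For $i\le t$ let $q_i$ be the distribution of its $i$th query, and let $q_{t+1}$ be the distribution of its output. For each $i\le t+1$, the distribution $q_i$ depends on the route only through $P_1,\ldots,P_{i-1}$. Therefore $\mathbb E\,q_i(S_i)\le e_{i-1}(\mu)$, and

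$$\mathbb E\sum_{i=1}^{t+1}q_i(S_i)\le e(\mu).\tag{2}$$

In the randomized case, give the truncated run and the run on $\alpha$ the same coins. They agree unless, for some $i$, the $i$th query of the truncated run lies in $S_i$. If they agree and the output is correct, the output lies in $S_{t+1}$. Hence $2/3\le\sum_i q_i(S_i)$ for every route, and (2) gives $e(\mu)\ge2/3$.

In the quantum case, (1) gives, for every route,

$$\sqrt{2/3}\ \le\ \sqrt{q_{t+1}(S_{t+1})}+2\sum_{i=1}^{t}\sqrt{q_i(S_i)}.$$

By the Cauchy–Schwarz inequality, $2/3\le4(t+1)\sum_{i=1}^{t+1}q_i(S_i)$. Now apply (2). Q.E.D.

A good debugger also limits the in-degree.

**Lemma 3** *Under the hypothesis of Lemma 2, $\Delta\le3t$ in the randomized case and $\Delta\le100t^2$ in the quantum case.*

Let $v$ have $\Delta$ antecedents, and let $\alpha$ be a path labelling with fault $v$. Changing the label of any one antecedent $u$ of $v$ gives a path labelling with fault $u$. This change lowers the probability of the output $v$ from at least $2/3$ to at most $1/3$.

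A randomized debugger running on $\alpha$ must therefore query each such $u$ with probability at least $1/3$, so $\Delta\le 3t$. For a quantum debugger, the two final states are at distance at least $\sqrt{2/3}-\sqrt{1/3}>1/5$. By (1) and Cauchy–Schwarz, the run on $\alpha$ satisfies $\sum_iq_i(\{u\})\ge1/(100t)$. The sum of these quantities over $u$ is at most $t$. Q.E.D.

### 4.2 Choosing the weights

The next lemma lets us add one unit of weight before we know which segment comes next. The resulting decrease in $\Phi$ is at most the *old* weight of that segment.

**Lemma 4** *For every $j\ge1$, node $u$ and weighting $\Lambda$, there is a weighting $\lambda$ with $\lambda(V)=1$ such that every segment $P$ from $u$ to a node $v$ satisfies*

$$\Phi_{j-1}(v,\Lambda+\lambda)\ \ge\ \Phi_j(u,\Lambda)-\Lambda(P).$$

If there is no $j$-route from $u$, then there is no $(j-1)$-route from any such $v$, and any $\lambda$ will do. Otherwise, for a distribution $\mu$ on $j$-routes from $u$ and a distribution $\lambda$ on $V$, put

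$$F(\mu,\lambda)=\mathbb E_\mu\Lambda(P_1\cup\cdots\cup P_j)+\mathbb E_\mu\lambda(P_2\cup\cdots\cup P_j)+\sum_{i=1}^{j-2}e_i(\mu).$$

The maximum of the middle term over $\lambda$ is $e_0(\mu)$, or zero if $j=1$. Hence $\min_\mu\max_\lambda F=\Phi_j(u,\Lambda)$. The function $F$ is continuous, convex in $\mu$ and linear in $\lambda$, and both arguments range over finite-dimensional simplices. By the minimax theorem [22], some $\lambda$ satisfies $F(\mu,\lambda)\ge\Phi_j(u,\Lambda)$ for all $\mu$.

Fix a segment $P$ from $u$ to $v$. Let $\nu$ be any distribution on $(j-1)$-routes from $v$, and let $\mu$ consist of $P$ followed by a route drawn from $\nu$. Then $e_i(\mu)=e_{i-1}(\nu)$ for $1\le i\le j-2$, so

$$F(\mu,\lambda)=\Lambda(P)+e(\nu)+\mathbb E_\nu(\Lambda+\lambda)(P_2\cup\cdots\cup P_j).$$

Minimizing over $\nu$ gives the claim. Q.E.D.

### 4.3 Choosing the queries

For a node $w$ and a set $T$, the *region* $U(w,T)$ is the set of last nodes of segments from $w$ that avoid $T$. If $x\in U(w,T)$, then $U(x,T)$ is a subset of $U(w,T)$ and contains only nodes after $x$.

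To use Lemma 4, we want every node of the region to be reachable by a segment of small weight. We arrange this by querying a cut. Part (b) below will pay for the queries if one of the answers is false, and part (c) will pay for them if all are true.

**Lemma 5** *Let $r\ge1$, $0<\epsilon\le1$, $\Lambda(V)\le r$ and $U=U(w,T)$. Put $K=(12/\epsilon)\ln(1+r/\epsilon)$. There are sets $C\subseteq B\subseteq U$ with the following properties.*

*(a) The region $U(w,T\cup C)$ is disjoint from $B$, and each node of $U-B$ is the last node of a segment from $w$ of weight at most $\epsilon$.*

*(b) For each $x\in C$, $\ |\{y\in C:y\preceq x\}|\le K\,\Lambda(\{y\in U:y\preceq x\})$.*

*(c) $|C|\le K(\Lambda(B)+\epsilon)$.*

For $x\in U$, let $d(x)$ be the least weight of a segment from $w$ to $x$ that avoids $T$. Let $s(x)=\Lambda(\{y\in U:y\preceq x\})$. Every such segment lies in $\{y\in U:y\preceq x\}$, so $d(x)\le s(x)$. For $\rho\ge0$ define

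$$B_\rho=\{x\in U:d(x)>\rho\},\qquad C_\rho=\{x\in U:d(x)-\Lambda(x)\le\rho<d(x)\}.$$

Suppose a segment from $w$ avoids $T$ and meets $B_\rho$. Its first node $x$ in $B_\rho$ satisfies $d(x)\le\rho+\Lambda(x)$, and so belongs to $C_\rho$. Thus (a) holds for every $\rho\le\epsilon$.

It remains to choose $\rho$. Let $L=\ln(1+r/\epsilon)$ and define

$$f(\rho)=\sum_{x\in C_\rho}\frac1{s(x)+\epsilon},\qquad h(\rho)=\epsilon+\int_\rho^\infty|C_\tau|\,d\tau,\qquad g(\rho)=\frac{|C_\rho|}{h(\rho)}.$$

A node $x$ belongs to $C_\rho$ for an interval of values of $\rho$ of length $\Lambda(x)$. Also, the intervals $[s(x)-\Lambda(x),s(x)]$ cover $[0,\Lambda(U)]$ with disjoint interiors. Hence

$$\int_0^\infty f(\rho)\,d\rho=\sum_{x\in U}\frac{\Lambda(x)}{s(x)+\epsilon}\le\int_0^r\frac{d\tau}{\tau+\epsilon}=L.$$

Only nodes of $B_\rho$ contribute to the integral in $h(\rho)$, so

$$\epsilon\le h(\rho)\le\epsilon+\Lambda(B_\rho)\le\epsilon+r.$$

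The function $h$ is continuous and piecewise linear, and $g=-(\ln h)'$ except at finitely many points. Therefore $\int_0^\infty g(\rho)\,d\rho\le L$ as well.

It follows that some $\rho\in[\epsilon/2,\epsilon]$ has $f(\rho)+g(\rho)\le4L/\epsilon=K/3$. Take $B=B_\rho$ and $C=C_\rho$. Then $|C|=g(\rho)h(\rho)$ gives (c). For $x\in C$ we have $s(x)\ge d(x)>\epsilon/2$, and so

$$|\{y\in C:y\preceq x\}|\le(s(x)+\epsilon)f(\rho)\le3s(x)\cdot K/3.$$

This is (b). Q.E.D.

### 4.4 The algorithm

**The procedure *Find-Fault*$(G,r,\epsilon)$**

The parameters are an integer $r\ge1$ and a number $0<\epsilon\le1$ such that $\Phi_r(z,0)>r\epsilon$. Initially $w=z$, $T=\emptyset$ and $\Lambda=0$. For $i=1,\ldots,r$, round $i$ consists of the following steps.

1. Obtain $\lambda$ from Lemma 4, applied to $j=r-i+1$, the node $w$ and the weighting $\Lambda$. Replace $\Lambda$ by $\Lambda+\lambda$.
2. Query the antecedents of $w$. If all are true, output $w$ and halt. Otherwise replace $w$ by a false antecedent.
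3. Obtain $B$ and $C$ from Lemma 5 for the current $w$, $T$ and $\Lambda$. Query the nodes of $C$ in the order $\prec$, stopping at the first false one.
4. If a false node $x$ was found, replace $w$ by $x$ and return to step 3. Otherwise replace $T$ by $T\cup C$ and end the round.

**Lemma 6** *If $r\ge 1$, $0<\epsilon\le1$ and $\Phi_r(z,0)>r\epsilon$, then on every labelling Find-Fault outputs a fault, and the number of queries is at most*

$$r\Delta+24\,(r/\epsilon)\ln(1+r/\epsilon).$$

At all times $w$ is false and the nodes of $T$ are true, so any output is a fault. Every change of $w$ moves it to a node of the current region $U(w,T)$. Hence every round is finite, and the region only shrinks during the execution.

We show by induction that the following hold after $i$ completed rounds.

- (i) Every node of $U(w,T)$ is the last node of a segment from $w$ of $\Lambda$-weight at most $\epsilon$.
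- (ii) $\Phi_{r-i}(w,\Lambda)>(r-i)\epsilon$.

For $i=0$, (i) holds because $\Lambda=0$, and (ii) is the hypothesis. Suppose round $i$ begins with values $u,T',\Lambda'$ and is completed with values $w,T,\Lambda$. Then (i) follows from Lemma 5(a). Moreover $w\in U(u,T')$, so by induction some segment from $u$ to $w$ has $\Lambda'$-weight at most $\epsilon$. The nodes of this segment need not be false, since Lemma 4 applies to all segments. That lemma gives

$$\Phi_{r-i}(w,\Lambda)\ge\Phi_{r-i+1}(u,\Lambda')-\epsilon>(r-i)\epsilon,$$

which is (ii). For $i=r$, statement (ii) would read $0>0$. Therefore the procedure halts with an output before completing round $r$.

We now count queries. Step 2 makes at most $r\Delta$ in all. Let $\Lambda^*$ be the final weighting. It has total weight at most $r$, and at every node it is at least as large as each earlier weighting. Consider one execution of step 3, with region $U$.

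If it stops at a false node $x$, then all of $\{y\in U:y\preceq x\}$ leaves the region in step 4. By Lemma 5(b), the number of queries is at most $K$ times the $\Lambda^*$-weight of the nodes that leave.

If it finds no false node, then all of $B$ leaves the region. By Lemma 5(c), the number of queries is at most $K\epsilon$ plus $K$ times the $\Lambda^*$-weight of the nodes that leave. This case occurs at most once per round.

No node leaves the region twice. Hence step 3 makes at most $Kr+K\epsilon r\le2Kr$ queries in all. Q.E.D.

**Theorem 7** *For every DAG $G$ with one sink and at least two nodes,*

$$D(G)=O\big(R(G)^2\log(R(G)+1)\big)\qquad\text{and}\qquad D(G)=O\big(Q(G)^3\log(Q(G)+1)\big),$$

*with absolute constants. This remains true if the randomized and quantum debuggers are required to succeed only on path labellings.*

Suppose a debugger for path labellings makes $t$ queries. Then $t\ge1$, since there are path labellings with different faults. Let $r=t+2$.

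If the debugger is randomized, take $\epsilon=1/(2r)$. Lemma 2 gives $\Phi_r(z,0)\ge2/3>r\epsilon$. By Lemmas 3 and 6,

$$D(G)\le3r^2+48r^2\ln(1+2r^2).$$

If it is quantum, take $\epsilon=1/(6r^2)$. Lemma 2 gives $\Phi_r(z,0)\ge1/(6(r-1))>r\epsilon$. By Lemmas 3 and 6,

$$D(G)\le100r^3+144r^3\ln(1+6r^3).$$

Q.E.D.

Combining this with Chan's theorem gives the following.

**Corollary 8** *If a DAG $G$ with one sink has black or reversible pebbling price $p\ge2$, then $R(G)=\Omega((p/\log p)^{1/2})$ and $Q(G)=\Omega((p/\log p)^{1/3})$, even when the fault is promised to be unique.*

## 5 Sharpness and an extension

### 5.1 The exponents are optimal

The matching examples combine the sampling methods of Aldous [2] and Aaronson [1] with the graphs of Paul, Tarjan and Celoni [18].

**Theorem 9** *For infinitely many $n$ there is a DAG $G$ with one sink, at most $n$ nodes and in-degree at most two, such that*

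$$D(G)=\Omega(n/\log n),\qquad R(G)=O(n^{1/2}),\qquad Q(G)=O(n^{1/3}).$$

*Hence neither exponent in Theorem 7 can be lowered.*

By [18], for infinitely many $n$ there is an $n$-node DAG of in-degree at most two in which some node requires $\Omega(n/\log n)$ black pebbles. Let $G$ consist of that node and all nodes with a path to it. Chan's theorem gives the bound on $D(G)$.

For the upper bounds, sample $m$ nodes independently and uniformly. Let $w$ be the last false node, in the order $\prec$, among $z$ and the sample. Put $k=\lceil3n/m\rceil$. If $k$ or more false nodes come after $w$, then the sample has missed the last $k$ false nodes. This has probability at most $e^{-3}$. Otherwise, moving repeatedly from $w$ to a false antecedent finds a fault within $2k$ queries. We stop after that many in any case.

Classically, $w$ is found with $m$ queries, and we take $m=\lceil n^{1/2}\rceil$. Quantum minimum finding [9] finds $w$ with probability at least $9/10$ in $O(\sqrt m)$ queries, and we take $m=\lceil n^{2/3}\rceil$. Q.E.D.

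### 5.2 Negative answers with hints

The hints of [3] explain positive answers. In debugging it is natural to explain negative ones. Suppose that a query at $v$ returns *true* if $v$ is true, *fault* if $v$ is a fault, and the name of a false antecedent otherwise. The names are chosen arbitrarily, as part of the input. Write $D^h$, $R^h$ and $Q^h$ for the resulting query complexities.

**Theorem 10** *For every DAG with one sink and at least two nodes, the two bounds of Theorem 7 hold with $D^h,R^h,Q^h$ in place of $D,R,Q$.*

Given a $t$-query debugger, repeat the proof of Lemma 2 with $r=2t+2$. In the input determined by a route, each false node other than the last names the next node of the descent. In the truncated run, answer the $i$th query correctly on $\{z\}\cup P_1\cup\cdots\cup P_{2i-1}$, and with *true* elsewhere.

These answers depend only on $P_1,\ldots,P_{2i}$, and they are correct outside $S_i=P_{2i}\cup\cdots\cup P_r$. Thus $q_i$ depends only on the first $2i-2$ segments, and $\mathbb E\,q_i(S_i)\le e_{2i-2}(\mu)$ for $i\le t+1$. The fault lies in $S_{t+1}$. Inequality (1) holds for arbitrary tables of answers over any finite alphabet. So, as before, $\Phi_r(z,0)\ge2/3$ in the randomized case and $\Phi_r(z,0)\ge1/(6(t+1))$ in the quantum case.

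Step 2 of *Find-Fault* now needs only one query, at $w$ itself. The term $r\Delta$ in Lemma 6 becomes $r$, and Lemma 3 is not needed. Take $\epsilon=1/(2r)$ or $\epsilon=1/(6r^2)$, respectively. Q.E.D.

## 6 Sentences with many derivations

The procedure *Find-Incorrect* of [3] begins by fixing a derivation, and so far we have done the same. Suppose instead that the debugger is given a positive Horn sentence $\phi$ that implies $z$. It queries an assignment in which $z$ is false, and may output any violated clause of $\phi$. We show that Theorem 7 fails for this problem.

**Theorem 11** *For infinitely many $n$ there is a positive acyclic Horn sentence $\phi$ that implies a variable $z$, has $n$ variables and $O(n)$ clauses of bounded size, and has the following properties.*

1. *A deterministic debugger for $\phi$ needs $\Omega(n^{1/3})$ queries.*
2. *A bounded-error randomized debugger for $\phi$ needs only $O(\log n\log\log n)$ queries.*
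3. *Every fixed derivation $G$ of $z$ from $\phi$, with no assumptions, has $R(G)\ge n^{1/6-o(1)}$ and $Q(G)\ge n^{1/9-o(1)}$.*

We use a simple $k$-regular graph on $N$ vertices, where $k$ is an even constant, whose normalized adjacency matrix $W$ satisfies $\|Wf\|_2\le\|f\|_2/8$ for every vector $f$ with sum zero. The non-bipartite Ramanujan graphs of degree $k=258$ provide such graphs for infinitely many $N$ [16].

The variables form layers $0,1,\ldots,N^2$, each a copy of the vertex set, so $n=N(N^2+1)$. The *children* of a variable are the copies of its $k$ neighbors in the next layer. For each variable $v$ outside the last layer and each set $S$ of $k/2$ of its children, $\phi$ has the clause $(S\to v)$. For each $v$ in the last layer it has the *fact* $(\top\to v)$. Let $z$ be any variable in layer $0$.

**The deterministic bound.** Let $\operatorname{cl}(T)$ be the closure of $T$ under the clauses other than the facts. We first show that

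$$|T|\le N/4\quad\text{implies}\quad|\operatorname{cl}(T)|\le N/3.\tag{3}$$

Let $S$ be a set of at most $N/4$ vertices, and let $S'$ consist of the vertices with at least half their neighbors in $S$. The vector $f=\mathbf 1_S-(|S|/N)\mathbf 1$ has sum zero and $\|f\|_2^2\le|S|$. Since $Wf\ge1/4$ on $S'$, we get $|S'|/16\le|S|/64$. That is, $|S'|\le|S|/4$.

Let $t_i$ and $c_i$ count the elements of $T$ and $\operatorname{cl}(T)$ in layer $i$. Induction from the last layer gives $c_i\le t_i+c_{i+1}/4$ and $c_i\le\sum_{j\ge i}t_j\le N/4$. Summing the first inequality gives $|\operatorname{cl}(T)|\le\frac43|T|$, which proves (3).

An adversary keeps sets $T$ and $F$ of true and false variables, initially $\emptyset$ and $\{z\}$. It answers a new query $x$ with *true* if $\operatorname{cl}(T\cup\{x\})$ is disjoint from $F$, and with *false* otherwise. This keeps $\operatorname{cl}(T)$ disjoint from $F$, because a new query in $\operatorname{cl}(T)$ is always answered *true*.

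Suppose $x$ is one of the first $\lfloor N/4\rfloor$ queries and is answered *false*. The set $\operatorname{cl}(T\cup\{x\})-\operatorname{cl}(T)$ contains some $y\in F$. Each of its members other than $x$ has a child in the set, so it contains a chain of children from $y$ to $x$. By (3), $x$ lies at most $N/3$ layers beyond $y$. Hence after at most $\lfloor N/4\rfloor$ queries, $F$ contains no variable of the last layer.

At that point no output is safe. The assignment whose true set is $\operatorname{cl}(T)$ satisfies every clause other than the facts. The assignment whose false set is $F$ satisfies every fact. Both agree with the answers given. This proves part 1.

**The randomized bound.** Let $m=\lceil\log_2N\rceil$. A *walk* from a false variable repeats the following step $m$ times.

1. If the current variable is in the last layer, output its fact and halt.
2. Query its children. If at least $k/2$ are true, output a violated clause and halt.
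3. Otherwise move to a uniformly random false child.

Let $p_j$ be the vector of probabilities that the walk makes $j$ moves and arrives at each vertex. Its entries sum to at most one. Coordinatewise, $p_{j+1}\le2Wp_j$. Splitting $p_j$ into a constant vector and a vector of sum zero gives

$$\|p_{j+1}\|_2\le2N^{-1/2}+\|p_j\|_2/4.$$

Hence $\|p_m\|_2\le4^{-m}+\frac83N^{-1/2}\le4N^{-1/2}$.

Put $\delta=1/576$. Call a layer *sparse* if it has at most $\delta N$ false variables, and regard layers beyond the last as sparse. If layer $i+m$ is sparse, then by Cauchy–Schwarz a walk from layer $i$ fails to output a clause with probability at most $4\sqrt\delta=1/6$.

We find a starting point by binary search. Keep integers $a<b$ and a false variable in layer $am$. Initially $a=0$, the variable is $z$, and $b=\lfloor N^2/m\rfloor+1$. While $b>a+1$, let $c=\lfloor(a+b)/2\rfloor$ and query $s$ independent uniformly random variables of layer $cm$. If one is false, keep it and set $a=c$. Otherwise set $b=c$. When $b=a+1$, run a walk from the false variable.

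There are at most $J=\lceil\log_2(N^2+1)\rceil$ iterations. With $s=\lceil\delta^{-1}\ln(6J)\rceil$, the probability that layer $bm$ is ever not sparse is at most $Je^{-\delta s}\le1/6$. The total error is at most $1/3$, and the number of queries is at most $sJ+km=O(\log n\log\log n)$. This proves part 2.

**Fixed derivations.** A fault of a derivation $G$ gives a violated clause of $\phi$. Thus $D(G)=\Omega(n^{1/3})$ by part 1, and part 3 follows from Theorem 7. Q.E.D.

## 7 Comments

The earlier theorem closest in form to Theorem 7 is due to Santha and Szegedy [20]. Extending work of Aldous [2] and Aaronson [1], they proved that the deterministic, randomized and quantum complexities of local search on an undirected graph are polynomially related. Their argument uses the separation number of the graph, which does not govern debugging. A butterfly network topped by a binary tree needs large separators, but it has logarithmic depth and so $D(G)=O(\log |V|)$.

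Several of our ingredients are familiar. Hiding the solution at the end of a random path is standard in lower bounds for local search. Revealing a little more of the input at each query, as in Lemma 2, is used in lower bounds for optimization, including quantum ones [10]. Lemma 5(c) is the region growing argument of Leighton and Rao [14] and of Garg, Vazirani and Yannakakis [11].

The new part is the conversion of exposure into a deterministic strategy for an arbitrary DAG. The optimal exponents come from querying each cut in topological order. However many cuts are abandoned, their cost is charged to weight that has left the region for good.

For the graphs of [12] and [13], Corollary 8 recovers the known randomized query bounds to within a factor of $O(\sqrt{\log n})$. Those papers bound critical block sensitivity, which has further consequences in communication complexity. We have not bounded that measure.

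A factor of order $\log^2 D$ separates Theorems 7 and 9, and we do not know whether $D=O(R^2)$ and $D=O(Q^3)$ hold for all derivations. We also do not know whether the randomized and quantum complexities are polynomially related for sentences with many derivations.
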